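\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\EE{{\bf E}}
\newcommand{\cost}{\mathop{\rm cost}}
\newcommand{\med}{\mathop{\rm med}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\TV}{{\rm TV}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{An almost-linear time algorithm for\\
multiflow problems with two-dimensional duals\\ and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum weighted multiflow problem in undirected networks, for a fixed rational weight $\mu$ on the pairs of terminals. Suppose that the tight span of $\mu$ has dimension at most two. For $m$ edges and integer capacities at most $U$, we give a randomized $m^{1+o(1)}\log^{O(1)}(U/\delta)$-time algorithm that finds the exact optimal value, an exact optimal dual solution, and a multiflow within $\delta$ of the optimum. For every other $\mu$, we reduce directed two-commodity flow, which is known to be as hard as linear programming, to the problem in linear time. Under node-capacities, the line between almost-linear time and this hardness lies at dimension one, that is, at tree distances. As another application, arbitrary demands on five terminals in an edge-capacitated network can be tested exactly, and routed to high accuracy, in almost-linear time.
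\end{abstract}

\section{Introduction}

Let $(V,E)$ be an undirected graph with $n$ nodes, $m$ edges, edge-capacities $c:E\to\{1,\ldots,U\}$, and a set $S\subseteq V$ of {\em terminals}. A {\em multiflow} assigns nonnegative values to paths between distinct terminals so that each edge $e$ carries at most $c(e)$. A {\em weight} is a symmetric nonnegative rational function $\mu$ on $S\times S$ with zero diagonal. A unit of flow between $s$ and $t$ has value $\mu(s,t)$, and the {\em $\mu$-problem} asks for a multiflow of maximum total value. Its LP-dual minimizes $\sum_e c(e)\ell(e)$ over edge-lengths $\ell\geq 0$ under which any two terminals $s,t$ are at distance at least $\mu(s,t)$.

The combinatorics of this problem is governed by the {\em tight span} $T_\mu$, the set of minimal points of
\[
P:=\{p\in\RR^S \mid p(s)+p(t)\geq\mu(s,t)\ \ (s,t\in S)\}.
\]
By the work of Karzanov~\cite{Kar98a} and Hirai~\cite{H09,H14}, optimal solutions with bounded denominators exist in all networks exactly when $\dim T_\mu\leq 2$. This class contains two-commodity flows, free multiflows, and all weights on five terminals.

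Much less is known about how fast these problems can be solved. Some cases whose duals are sums of cuts reduce to a few maximum flows~\cite{Hu63,IKN98}, and so take almost-linear time by~\cite{CKLPPS22}. Cuts already fail for five terminals~\cite{Kar87}, where the known combinatorial algorithms, such as~\cite{Kar98b}, are far from linear. General multicommodity algorithms take $\tilde O(\sqrt m\, n^{\omega-1/2})$ time for high accuracy~\cite{BZ23}, where $\omega$ is the matrix multiplication exponent, or $\tilde O(m/\varepsilon)$ time for relative error $\varepsilon$~\cite{She17}.

Our main result is an almost-linear time algorithm for the whole two-dimensional class. Multiflows are represented by one edge-flow for each pair of terminals.

\begin{Thm}\label{thm:main}
Fix a weight $\mu$ with $\dim T_\mu\leq 2$. There is a randomized algorithm that, given a network and $\delta\in(0,1/2)$, runs in $m^{1+o(1)}\log^{O(1)}(U/\delta)$ time and with high probability finds the optimal value $\opt$ of the $\mu$-problem, an optimal dual solution, and a multiflow of value at least $\opt-\delta$.
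\end{Thm}

The hidden constants depend on $\mu$. The value and the dual solution are exact, but the multiflow is not rounded to an optimal one with bounded denominators.

The condition on $\mu$ is the right one. The {\em directed two-commodity problem} asks whether two given demands can be routed simultaneously in a capacitated digraph.

\begin{Thm}\label{thm:hard}
Fix a weight $\mu$ with $\dim T_\mu\geq 3$. A directed two-commodity instance with $m$ arcs can be turned in linear time into an instance of the $\mu$-problem with $O(m)$ edges and a number $M\geq\opt$, such that $\opt=M$ if and only if the demands are routable. A multiflow of value at least $M-\delta$ yields directed flows that violate each constraint by $O(m\delta)$.
\end{Thm}

Ding, Kyng, and Zhang~\cite{DKZ22}, sharpening Itai~\cite{Itai78}, reduced polynomially bounded linear programs to directed two-commodity flow in nearly linear time, with a polynomial loss of accuracy. Hence extending Theorem~\ref{thm:main} to any one further weight would solve all such programs to high accuracy in almost-linear time.

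\paragraph{Application 1: Node-capacitated multiflow.}
Put the capacities on the nonterminal nodes instead of the edges, and assume that no edge joins two terminals. The weights with $\dim T_\mu\leq1$ are the distances between subtrees of a tree~\cite{H06}, and they admit half-integral optimal multiflows in this setting~\cite{H13}. Hirai~\cite{H15} treated the dual as a discrete convex function on the product of a tree and a line, and minimized it by a descent method based on submodular flows. For $k$ terminals and $\mu=1$ off the diagonal, his algorithm takes $O(mn^3\log k)$ time; see \cite{HI22,IYY17} for later developments.

\begin{Thm}\label{thm:node}
Fix a weight $\mu$, and consider the node-capacitated $\mu$-problem. If $\dim T_\mu\leq1$, then $\opt$ and a multiflow of value at least $\opt-\delta$ can be found with high probability in $m^{1+o(1)}\log^{O(1)}(U/\delta)$ time. If $\dim T_\mu\geq2$, then the conclusion of Theorem~\ref{thm:hard} holds.
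\end{Thm}

This does not subsume the algorithm of~\cite{H15}, which is strongly polynomial, allows $k$ to grow, and returns a half-integral optimum.

\paragraph{Application 2: Five terminals.}
For five terminals the weight need not be fixed, and demands may be prescribed.

\begin{Thm}\label{thm:five}
In an edge-capacitated network with at most five terminals, the following can be done with high probability in $m^{1+o(1)}\log^{O(1)}(U/\delta)$ time: compute exactly the polytope of routable demand vectors, and, for a given point of it, find a multiflow that meets every demand within $\delta$.
\end{Thm}

For six terminals, Theorem~\ref{thm:hard} applies to three disjoint pairs.

\paragraph{Outline.}
Our starting point is the picture in~\cite{H15}. The dual variable of a node lies in a two-dimensional complex. At a nonsingular point the optimality conditions are those of an ordinary flow, and the difficulty comes from the points where the complex branches. We use a quantitative form of this picture that is valid for every two-dimensional tight span.

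The algorithm halves the duality gap in each iteration. Its outer scheme follows the recent minimum-cost flow algorithm of Wice~\cite{Wice26}. He writes the move to the next central point with small $\ell_1$-norm in the cuts of a congestion approximator, and finds the move by a first-order method. We need such a method for general sparse inequalities, and give one in Section~\ref{sec:pre}.

For several commodities, cuts of the network do not provide such coordinates, because a saturated edge ties the potentials of different commodities together. Section~\ref{sec:dual} resolves this and is the main part of the paper. Each node chooses coordinates adapted to the faces of $P$ near its current position. In these coordinates, every tie that a near-optimal solution has to respect is an equality between two coordinates. The ties therefore form an ordinary graph, to which a congestion approximator applies. Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:red} proves Theorems~\ref{thm:hard}--\ref{thm:five}.

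\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Put $h:=\lceil\log_2(mU/\delta)\rceil$. Constants may depend on $\mu$. On $\RR^S$, $\|\cdot\|$ is the $\ell_\infty$-norm. The set of edges leaving a node set $X$ is $\partial X$. A {\em commodity} is a pair of terminals of positive weight. We orient commodities when needed, and write $\bar k=(t,s)$ for the reverse of $k=(s,t)$. Oriented commodities $(s,t)$ and $(s',t')$ are {\em parallel} if
\[
\mu(s,t)+\mu(s',t')\leq\mu(s,t')+\mu(s',t).
\]
We call $k$ and $k'$ {\em opposed} if $k$ is parallel to the reverse of $k'$.

\subsection{Tight span}

For $p\in P$, let $G_p$ be the graph on $S$ formed by the {\em tight} pairs, those with $p(s)+p(t)=\mu(s,t)$. It has a loop at $s$ when $p(s)=0$. An {\em induced matching} is a matching whose ends span no other edge and no loop. The following criterion is essentially in~\cite{H06}.

\begin{Lem}\label{lem:dim}
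$\dim T_\mu\geq d$ if and only if some $G_p$ with $p\in P$ has an induced matching of size $d$.
\end{Lem}
\begin{proof}
The dimension of the smallest face of $P$ containing $p$ is the number of bipartite components of $G_p$. For $p\in T_\mu$ every component has an edge, which gives the only-if part. Conversely, take an induced matching, raise all other coordinates, and move the two ends of each matching edge slightly in opposite directions. Each resulting point lies above a point of $T_\mu$ with the same coordinates on the matching. So a projection of $T_\mu$ contains a $d$-dimensional box.
\end{proof}

For $Z\subseteq P$, a {\em labeling} is a map $\rho:V\to Z$ with $\rho_s(s)=0$ for every $s\in S$.

\begin{Thm}[{Hirai~\cite{H09}; Karzanov~\cite{Kar98a} for metrics}]\label{thm:Z}
If $\dim T_\mu\leq2$, then there is a finite set $Z\subseteq T_\mu$ of rational points such that, in every network, $\opt$ is the minimum of $\sum_{uv\in E}c(uv)\|\rho_u-\rho_v\|$ over all labelings $\rho$.
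\end{Thm}

This holds for all nonnegative capacities. By separation, every dual feasible $\ell$ therefore admits a random labeling $\rho$ with
\begin{equation}\label{eq:round}
\EE\|\rho_u-\rho_v\|\leq\ell(uv)\qquad(uv\in E).
\end{equation}
We use $\rho$ only in the analysis.

\subsection{Cut coordinates}

For a graph with edge-weights $w$, put $\TV(f):=\sum_{uv}w(uv)|f(u)-f(v)|$. We use congestion approximators~\cite{RST14,Peng16} in the following dual form. The rooted version is obtained by complementing the sets that contain the root.

\begin{Thm}[{see \cite[Lemma 3.2]{Wice26}}]\label{thm:cut}
Take a connected rooted graph with $O(m)$ edges whose weights are positive dyadic numbers of $O(h)$ bits. In $mh^{O(1)}$ time one can find a family of node sets avoiding the root, with each node in $h^{O(1)}$ sets, that has the following property with high probability. Every function $f$ vanishing at the root can be written as
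\[
f=\sum_X y_X\frac{{\bf 1}_X}{w(\partial X)},\qquad \sum_X|y_X|\leq h^{O(1)}\,\TV(f).
\]
\end{Thm}

\subsection{Sparse linear inequalities}

\begin{Thm}\label{thm:solver}
Let $Mv\leq b$ be a system with $n_0$ rows, columns, and nonzero entries in total, and with rows divided into two blocks. In the first block, each row has at most $d$ nonzero entries and each column has absolute sum at most $d$. In the second, each column has at most $d$ nonzero entries and each row has absolute sum at most $d$. Given $\varepsilon>0$ and $R$ such that some solution has $\ell_1$-norm at most $R$, one can find $v$ with $Mv\leq b+\varepsilon{\bf 1}$ in $d^{O(1)}(n_0+R/\varepsilon)^{1+o(1)}$ operations.
\end{Thm}

The proof simulates a primal-dual dynamics lazily. The look-ahead term $\gamma G$ in it is in the spirit of the extragradient method~\cite{Kor76}.

\begin{proof}
{\em Reduction to bounded degree.} Divide the system by $d$. Give an entry $a\neq0$ the depth $\min\{\lfloor\log_2(1/|a|)\rfloor,\lceil\log_2n_0\rceil\}$. A row or column of absolute sum at most one has at most $2^{l+1}$ entries of depth $l$. Assign them to the depth-$l$ nodes of a binary tree, at most two to a node, and keep only the used nodes and their ancestors.

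In the first block, use such a tree for each column $j$. The root holds $v_j$, and every other node holds a new variable equal to half of its parent. Then $av_j$ is $2^la$ times the variable of the node assigned to $a$. Add up the products in a row one at a time, using new variables.

In the second block, make a chain of copies of $v_j$, one for each entry, and use a tree for each row. A node holds half the sum of its children, plus $2^la$ times the relevant copy for each entry $a$ assigned to it. The root holds the value of the row.

Write each defining equation as two inequalities. The new system has size $O(n_0\log n_0)$ and a solution of $\ell_1$-norm $O(dR\log n_0)$. An error of $\varepsilon'$ in each of its inequalities causes an error of $O(d\varepsilon'\log n_0)$ in an old row. Now split the variables into positive and negative parts, and rescale. We may thus assume that $v\geq0$ is required, that $\varepsilon=1$, and that each row and column has at most $d=O(1)$ nonzero entries, all in $[-1,1]$. Lowering the entries of $b$ that exceed $R$ gives $\|b\|_\infty\leq R$. Let $v^*$ be the promised solution.

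{\em The process.} Let $L$ be $R$ plus the size of the system; we may assume that $L$ is large. Put $p:=\lceil2\log_2L\rceil$ and $\alpha:=(\log L)^{-1/2}$. Let $\gamma$ be the largest power of two with $d(8\gamma)^\alpha\leq1/2$, so that $1/\gamma=L^{o(1)}$.

We maintain a vector $w=(v,\varphi)\geq0$ with one coordinate for each column and each row. Put $G:=(-M^{\top}\varphi,\ Mv-b)$. Time runs from $0$ to $2$ in steps of length $L^{-C}$, for a large constant $C$. A step adds $L^{-C}G$ to a vector $u$, which starts at zero. Put
\[
z_j:=\max\{u_j,0\}^p,\qquad y_j:=z_j+\gamma G_j .
\]
Coordinate $j$ stores an integer $\bar y_j$, initially zero, and $w_j:=\max\{\bar y_j,0\}$. Before each step, as long as some $j$ violates
\begin{equation}\label{eq:tol}
|y_j-\bar y_j|\leq 8+\gamma|G_j|/2,
\end{equation}
we {\em refresh} it by setting $\bar y_j:=\lfloor y_j\rfloor$. The output is the time average of $v$.

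{\em Accuracy.} Under (\ref{eq:tol}), either $w_j=0$ and $G_j\leq0$, or $(z_j-w_j)G_j\leq|G_j|(8-\gamma|G_j|/2)$. In both cases $(z_j-w_j)G_j\leq32/\gamma$. Also
\[
\langle w,G\rangle=-\langle\varphi,b\rangle\leq\langle v^*,-M^{\top}\varphi\rangle .
\]
As long as $\max_ju_j\leq2$, we have $z_j=O(L^2)$, and (\ref{eq:tol}) gives $w_j,|G_j|=O(L^2)$. The second-order errors of the steps are then negligible. Summing the increments of $\Phi:=\sum_j\max\{u_j,0\}^{p+1}/(p+1)$, we get
\[
\Phi\leq R\max\{\max_ju_j,0\}+O(L/\gamma).
\]
As $2^p\geq L^2$, this keeps $\max_ju_j$ below $2$ throughout. It also gives $\sum_jz_j\leq L^{1+o(1)}$. At time $2$, the row coordinates of $u/2$ are the average of $Mv-b$, so the output is accurate.

{\em Number of refreshes.} The {\em size} of a refresh of $j$ is $D:=|y_j-\bar y_j|>8$. The refresh changes $w_j$ by at most $2D$. Let $W$ be the total absolute change, since the previous refresh of $j$ or the start, of the coordinates of $w$ on which $G_j$ depends. Call the refresh {\em primary} if $4\gamma W\leq D$.

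A primary refresh has size $O(L^2)$. If it is not the first refresh of $j$, then $z_j$ has changed by at least $D/2$ since the previous one. During that period $|G_j|\leq 2D/\gamma+W\leq3D/\gamma$, and $z_j$ changed at rate at most $p(2+z_j)|G_j|$. So the integral of $p(2+z_j)$ over the period is at least $\gamma/6$. Hence there are $L^{1+o(1)}$ primary refreshes.

For any other refresh, $D^\alpha\leq(8\gamma)^\alpha\sum D'^{\,\alpha}$, where $D'$ runs over the sizes of the refreshes counted in $W$. Each refresh is counted at most $d$ times. Thus, on every initial part of the run,
\[
\sum_{\rm all}D^\alpha\leq\sum_{\rm primary}D^\alpha+\frac12\sum_{\rm all}D^\alpha .
\]
So there are $L^{1+o(1)}$ refreshes in all.

While $G_j$ is constant, $z_j$ is monotone, and the next violation of (\ref{eq:tol}) is found by binary search. With a priority queue and lazily stored sums, a refresh takes $\log^{O(1)}L$ operations.
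\end{proof}

The promised and the computed solutions are both polynomially bounded. In our applications the data can therefore be truncated to $O(h)$ bits, at the price of a small fraction of $\varepsilon$.

\section{Near-optimal dual solutions}\label{sec:dual}

In this section and the next, $\dim T_\mu\leq2$ and $Z$ is as in Theorem~\ref{thm:Z}. We assume that the graph is connected, since by Lemma~\ref{lem:dim} its components can be treated separately. For a commodity $k$, let $I_k$ be the set of points of $Z$ at which $k$ is tight.

\subsection{Duality}

Orient each edge and each commodity arbitrarily. We write the dual with lengths $\ell$ and, for each commodity $k=(s,t)$, two functions $q^+_k,q^-_k:V\to\RR$:
\begin{eqnarray}
\mbox{Minimize} && \textstyle\sum_ec(e)\ell(e)\nonumber\\
\mbox{subject to} && q^+_k(s)=0,\quad q^-_k(t)=\mu(s,t),\label{eq:bdry}\\
&& q^+_k(x)-q^-_k(x)\geq0\qquad(x\in V),\label{eq:nodeslack}\\
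&& \ell(uv)\mp(q(v)-q(u))\geq0\qquad(uv\in E,\ q\in\{q^+_k,q^-_k\}).\label{eq:edgeslack}
\end{eqnarray}
A {\em solution} is a feasible point $z$. It is {\em $\Delta$-optimal} if its objective value $\cost(z)$ is at most $\opt+\Delta$. The $N=O(m)$ left-hand sides of (\ref{eq:nodeslack}) and (\ref{eq:edgeslack}) are its {\em slacks} $z_i$. Inner products with $z$ refer to this vector. We write an edge slack as $\ell(e)-\nabla_iq$, and associate with its index the oriented commodity $k_i:=k$ for the upper sign and $k_i:=\bar k$ for the lower sign. A {\em direction} is a change $g$ of $(\ell,q)$ that preserves (\ref{eq:bdry}). It changes the slacks by $g_i$ and the objective by $\cost(g)$.

A {\em potential} for $(s,t)$ is an $\ell$-Lipschitz function $\psi$ on $V$ with $\psi(t)-\psi(s)\geq\mu(s,t)$. It gives the feasible pair $q^+=\psi-\psi(s)$, $q^-=\psi-\psi(t)+\mu(s,t)$. Hence the program above is equivalent to the LP-dual of the $\mu$-problem.

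A {\em multiplier} is a vector $\theta\in\RR^N_+$ with $\langle\theta,g\rangle=\cost(g)$ for all directions $g$. Read its edge entries as flows on oriented edges, adding those of $q_k^+$ and $q_k^-$. The defining identity says that these are $(s,t)$-flows with total load $c(e)$ on each edge. Their value is $\cost(z)-\langle\theta,z\rangle$, as one sees by evaluating this constant expression at $\ell=0$, $q^\pm_k=\mu(s,t){\bf 1}_{\{t\}}$.

The algorithm maintains a pair $(\ell,\xi)$, with $\xi\in\RR^N$ positive, that is {\em $\Delta$-centered}:
\begin{itemize}
\item[(c1)] Some $\Delta$-optimal solution has lengths $\ell$ and slacks at least $\xi$.
\item[(c2)] Every $\Delta$-optimal solution $z$ satisfies $\sum_iz_i/\xi_i\leq\Lambda_0N$.
\end{itemize}
Here $\Lambda_0=h^{O(1)}$ is fixed in Section~\ref{sec:algo}, and $\Delta$ lies between $2^{-O(h)}$ and $2^{O(h)}$. All $\ell(e)$ and $\xi_i$ lie in such a range too. For the lower bound, mix an optimal solution with one of cost $O(mU)$ whose slacks are all at least one, and apply (c2).

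\paragraph{Widths.}
Fix a $\Delta$-centered pair for the rest of this section. Let $\pi_s(x)$ be the $\ell$-distance from $s$ to $x$, so that $\pi(x):=(\pi_s(x))_{s\in S}\in P$. Let $z^0$ be the solution with lengths $\ell$, $q^+_k=\pi_s$, and $q^-_k=\mu(s,t)-\pi_t$. Its node slacks are
\[
\sigma_k(x):=\pi_s(x)+\pi_t(x)-\mu(s,t).
\]
Let $\Theta$ be the finite set consisting of $0$ and the values of all coordinates that are constant on some face of $P$. Let $r_k(x)$ be the distance from $\pi_s(x)$ to $\Theta$.

Parallel commodities $(s,t)$ and $(s',t')$ have the common potential
\[
\min\{\pi_s,\ \pi_{s'}+\mu(s,t)-\mu(s',t)\}.
\]
List it for both of them, and list its negative for their reverses.

We define a {\em width} $b_i$ for each slack. For a node slack it is $\sigma_k(x)$. For an index $i$ of commodity $k$ on an edge $e=uv$, it is the maximum of $\xi_i$, of the numbers $\ell(e)-(\psi(v)-\psi(u))$ for the potentials $\psi$ listed for $k_i$, and of
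\begin{equation}\label{eq:width}
\frac{\ell(e)\,\sigma_k(x)}{r_k(x)+\sigma_k(x)+\ell(e)}\qquad(x=u,v).
\end{equation}
Clearly $b\geq\xi$, and $b_i\leq2\ell(e)$ on an edge $e$. If $i,j$ are indices on $e$ with $k_i,k_j$ opposed, then $b_i+b_j\geq2\ell(e)$.

\begin{Lem}\label{lem:width}
Some solution $\tilde z$ has lengths $\ell$ and slacks $\tilde z_i\geq b_i/O(h)$.
\end{Lem}
\begin{proof}
Let $[a,a+\sigma]$ be an interval, and let $[a',a'']$ be obtained by moving each of its ends by at most $l$. We claim that, for either sign,
\begin{equation}\label{eq:stall}
l\mp\bigl(\med(a,\vartheta,a+\sigma)-\med(a',\vartheta,a'')\bigr)\geq\min\{l,\sigma/2\}
\end{equation}
for all $\vartheta$ in an interval of length at least $\max\{l,\sigma\}/2$ that lies within $l+\sigma$ of $a+\sigma$. For the upper sign, take $\vartheta\in[a+\sigma-\max\{l,\sigma\},\ a+\sigma/2]$. The first median is $\max\{a,\vartheta\}$, and the second is at least $\min\{\vartheta,a+\sigma-l\}$. This gives (\ref{eq:stall}) both for $\sigma\geq l$ and for $\sigma<l$. The lower sign follows by reflection.

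For each $\vartheta$, the function $\med(\mu(s,t)-\pi_t,\vartheta,\pi_s)$ is a potential for $(s,t)$. Average it over $|\vartheta|\leq2^{Ch}$ with density proportional to $1/({\rm dist}(\vartheta,\Theta)+2^{-Ch})$, where $C$ is a large constant. The normalizing factor is $O(h)$. By (\ref{eq:stall}), the resulting edge slacks are at least (\ref{eq:width}) divided by $O(h)$. Average this solution with $z^0$, with the solution in (c1), and with $O(1)$ solutions that use the listed potentials.
\end{proof}

The goal of this section is the following.

\begin{Prop}\label{prop:frame}
There is $\Lambda=h^{O(1)}$ such that, with high probability and in $mh^{O(1)}$ time, we can find directions $g^1,g^2,\ldots$ with these properties:
\begin{itemize}
\item[{\rm (1)}] $\sum_i|g^j_i|/b_i\leq1$ for each $j$, and for each $i$ at most $\Lambda$ of the $g_i^j$ are nonzero.
\item[{\rm (2)}] Every $\Delta$-optimal solution equals $z^0+\sum_jv_jg^j$ for some $v$ with $\|v\|_1\leq\Lambda N$.
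\end{itemize}
\end{Prop}

\subsection{Local coordinates}

For a set $K$ of commodities, let $P(K)$ be the face of $P$ on which all of them are tight. We say that $K$ {\em freezes} a terminal $s$ if $p(s)$ is constant on $P(K)$, which includes the case $P(K)=\emptyset$. If $p$ is in the relative interior of $P(K)$, the frozen terminals are those in the nonbipartite components of $G_p$. A commodity is frozen if one of its ends is. For a member of $K$, both ends are then frozen.

Consider a linear order of the commodities. A commodity $k$ is {\em dead} if it is frozen by the prefix ending with $k$, and {\em alive} otherwise. The set $\tau$ of alive commodities is the {\em type} of the order.

\begin{Lem}\label{lem:freeze}
For every prefix $K$, the set $K\cup\tau$ freezes the same terminals as $K$. In particular, $\tau$ freezes none.
\end{Lem}
\begin{proof}
Add the members of $\tau\setminus K$ in order. It suffices to show that if $K'\cup\{k\}$ does not freeze $k$, then its set $F$ of frozen terminals is already frozen by $K'$. Take $p'$ in the relative interior of $P(K'\cup\{k\})$ and any $p\in P(K')$. The set $F$ is a union of components of $G_{p'}$ and avoids $k$. So moving only the coordinates in $F$ slightly from $p'$ toward $p$ keeps us in $P(K'\cup\{k\})$. Hence $p=p'$ on $F$.
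\end{proof}

An {\em expression} on a finite set $W$ is a formal sum $F=\sum_X\alpha_XX$ over the nonempty proper subsets of $W$, with $\alpha_{W\setminus X}=-\alpha_X$. Its {\em value} is the function $F(p):=\sum_{X\ni p}\alpha_X$. The {\em pullback} of $F$ along a map $W'\to W$ replaces each set by its preimage, collects equal sets, and drops $\emptyset$ and $W'$. Restriction to a subset is a special case. For a function $f$ on $W$ with values $f_1<f_2<\cdots$, put
\[
[f]:=\sum_j\frac{f_{j+1}-f_j}{2}\bigl(\{f>f_j\}-\{f\leq f_j\}\bigr).
\]
The sets in this sum are the {\em level sets} of $f$. The value of $[f]$ is $f$ up to a constant, and $f\mapsto[f]$ commutes with pullbacks.

Call an expression {\em simple} if it has the form $[f]$. A simple expression is determined by its value up to a constant. The indicators of a chain of nonempty proper subsets are linearly independent modulo constants. Hence $F$ is simple whenever its sets are level sets of one function $f$ and its value is a multiple of $f$ plus a constant.

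\begin{Lem}\label{lem:coord}
The types can be divided into {\em flat} and {\em branched} ones, and each type $\tau$ can be given expressions $F_k=F^\tau_k$ on $Z$, with $F_{\bar k}=-F_k$ and $F_k=0$ for $k\notin\tau$, so that the following hold.
\begin{itemize}
\item[{\rm (1)}] If $k=(s,t)\in\tau$, then $F_k(p)-p(s)$ is constant on $I_k$.
\item[{\rm (2)}] Let $k,k'\in\tau$ be not opposed. On $I_k\cap I_{k'}$, each set occurring in $F_k-F_{k'}$ is empty, full, or a level set of the value of $F_k-F_{k'}$. If $\tau$ is flat, then $F_k-F_{k'}$ is simple on all of $Z$.
\item[{\rm (3)}] Let $K$ be a prefix of an order of type $\tau$, and suppose that $K$ freezes one of its members. Let $C$ consist of the members of $\tau$ not frozen by $K$. If $C\neq\emptyset$, then $\tau$ is flat, and for $k\in C$ the value of $F_k$ depends, up to a constant, only on $C$ and $k$. In any case, on $Z\cap P(K)$ every linear combination of the $F_k$ is simple, and $F_k$ has constant value for $k\notin C$.
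\end{itemize}
\end{Lem}
\begin{proof}
Fix $\bar p$ in the relative interior of $P(\tau)$. Let $G$ be the subgraph of $G_{\bar p}$ induced by the ends of $\tau$. It has no isolated node, and it is bipartite by Lemma~\ref{lem:freeze}. Let $A,B$ be its sides, and let $\Gamma(a)$ be the set of neighbors of $a$. We claim that
\begin{equation}\label{eq:cover}
\Gamma(a_1)\neq\Gamma(a_2)\ \Longrightarrow\ \Gamma(a_1)\cup\Gamma(a_2)=B\qquad(a_1,a_2\in A).
\end{equation}
Otherwise, after exchanging $a_1$ and $a_2$ if necessary, there are edges $a_1t_1,a_2t_2,a_3t_3$ such that $a_it_j$ is not an edge for $i<j$. For small $\epsilon>0$, add $i\epsilon$ to $\bar p(a_i)$, subtract $i\epsilon$ from $\bar p(t_i)$, and add $3\epsilon$ to all other coordinates. This gives a point of $P$ with an induced matching of size three, contrary to Lemma~\ref{lem:dim}.

Call $\tau$ flat if every component of $G$ is complete bipartite, and branched otherwise. By (\ref{eq:cover}), if $G$ is disconnected, then it has two components and $\tau$ is flat. Below, commodities are oriented from $A$ to $B$.

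{\em Flat types.} Let $C$ be the set of members of $\tau$ in one component, and let $A_C,B_C$ be the sides of that component. For $a,a'\in A_C$ and $t,t'\in B_C$ we have $\mu(a,t)+\mu(a',t')=\mu(a,t')+\mu(a',t)$. So the members of $C$ are parallel, and every pair between the sides is tight throughout $P(C)$. In particular, $C$ alone determines the two sides. Choose, once for each $C$, which side is $A_C$, and a terminal $t_0\in B_C$. Put
\[
f_C(p):=\min_{a\in A_C}\bigl(p(a)-\mu(a,t_0)\bigr).
\]
If $(a,t)\in C$ is tight at $p$, then the minimum is attained at $a$. If $G$ has one component, put $F_k:=[f_C]$ for $k\in C$. If it has two, with commodity sets $C$ and $C'$, put
\[
F_k:=\tfrac12\bigl([f_C+f_{C'}]\pm[f_C-f_{C'}]\bigr),
\]
with $+$ for $k\in C$ and $-$ for $k\in C'$. Then (1) holds. For non-opposed $k,k'$, the difference $F_k-F_{k'}$ is zero or $\pm[f_C\pm f_{C'}]$, which gives (2).

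{\em Branched types.} By (\ref{eq:cover}), the sets $B\setminus\Gamma(a)$ are pairwise equal or disjoint. So $A\cup B$ can be colored so that $a\in A$ and $t\in B$ are adjacent exactly when their colors differ. For $p\in Z$ and a color $l$, let $\alpha_l$ be the minimum of $p(a)-\bar p(a)$ over the $a\in A$ of color $l$. Let $\beta_l$ be the maximum of $\bar p(t)-p(t)$ over the $t\in B$ of color $l$. Empty minima and maxima are $+\infty$ and $-\infty$. Then $\alpha_l\geq\beta_{l'}$ for $l\neq l'$. Define
\[
\lambda:=\tfrac12\bigl(\min_l\alpha_l+\max_l\beta_l\bigr),\qquad d_l:=\tfrac12\max\{\beta_l-\alpha_l,0\}.
\]
For $k=(a,t)\in\tau$ with colors $i$ and $j$, put $F_k:=[\lambda]-[d_i]+[d_j]$.

Let $p\in I_k$ and $x:=p(a)-\bar p(a)$. Then $\alpha_i=x=\beta_j$. It follows that $d_l=0$ for $l\neq i,j$, that $\max_l\beta_l=x+2d_i$, and that $\min_l\alpha_l=x-2d_j$. This gives (1). Also $d_id_j=0$, since $\beta_i\leq\alpha_j$.

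Let $k'$, oriented from $A$ to $B$, have colors $i'$ and $j'$. On $I_k\cap I_{k'}$, the function $d_l$ vanishes unless $l\in\{i,j\}\cap\{i',j'\}$. Apart from such vanishing functions, $F_k-F_{k'}$ contains only $2[d_j]$ if $j=i'$, and $-2[d_i]$ if $i=j'$. Since $d_id_j=0$, (2) holds for $k$ and $k'$. For $k$ and the reverse of $k'$, consider $F_k+F_{k'}$. If $i=i'$ or $j=j'$, then both crossing pairs are edges of $G$. Then $k$ and $k'$ are parallel, and this case is excluded. Otherwise the common colors cancel, and only $2[\lambda]$ remains.

{\em Proof of} (3). If $C=\emptyset$, then all functions above depend only on frozen coordinates, and are constant on $P(K)$. So let $C\neq\emptyset$, and take $p$ in the relative interior of $P(K\cup\tau)$. By Lemma~\ref{lem:freeze}, the set $Q$ of terminals frozen by $K$ is a union of components of $G_p\supseteq G$.

Let $st$ be the first frozen member of $K$. We may assume that $p(s)>0$. Lower $p(s)$ by a small $\epsilon$ and raise the rest of $Q$ by $\epsilon$. The point stays in $P$, and $st$ and all earlier commodities stay tight. Hence $st$ is alive. So $G$ is disconnected, and its components carry $C$ and $C':=\tau\setminus C$. The function $f_{C'}$ is constant on $P(K)$. On $Z\cap P(K)$, all sets that occur are therefore level sets of $f_C$, and all values are multiples of $f_C$ plus constants.
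\end{proof}

\subsection{Comparing adjacent nodes}

Choose $\omega_k\in[1,2]$ uniformly and independently for each commodity $k$. Each node $x$ orders the commodities by increasing $\omega_k\sigma_k(x)$. Let $\tau_x$ be the type of this order, and write $F^x_k$ for $F^{\tau_x}_k$. The algorithm will average over $\omega$ and will not sample it.

If a set $K$ freezes its member $k$, then
\begin{equation}\label{eq:hoff}
r_k(x)=O\bigl(\max_{j\in K}\sigma_j(x)\bigr).
\end{equation}
For $P(K)\neq\emptyset$, this is Hoffman's bound~\cite{Hof52} on the distance from $\pi(x)$ to $P(K)$. For $P(K)=\emptyset$, the maximum is at least a positive constant, and $r_k(x)\leq\sigma_k(x)+O(1)$.

Let $e=uv$ be an edge. If $\tau_u\neq\tau_v$, let $K_e$ be the shortest common prefix set after which the two orders coincide. Then $K_e$ freezes one of its members. Moreover, the set $C$ of Lemma~\ref{lem:coord}(3) for $K_e$ is the same at $u$ and at $v$. For $x\in\{u,v\}$ and $D>0$, we have
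\begin{equation}\label{eq:swap}
\Pr\bigl[\tau_u\neq\tau_v,\ \max_{j\in K_e}\sigma_j(x)\geq D\bigr]=O(\ell(e)/D).
\end{equation}
Indeed, the last member $j$ of $K_e$ at $x$ has $\sigma_j(x)\geq D/2$, and at the other end it precedes some $j'\in K_e$. Each $\sigma$ changes by at most $2\ell(e)$ along $e$, so $0\leq\omega_j\sigma_j(x)-\omega_{j'}\sigma_{j'}(x)\leq8\ell(e)$. For fixed $j,j'$, this has probability at most $16\ell(e)/D$.

Call an index $i$ on $e$ {\em heavy} if $b_i<\ell(e)/C_1$, and {\em light} otherwise. If $k_i$ is dead at an end $x$, then (\ref{eq:width}) and (\ref{eq:hoff}) give $1/b_i\leq O(1/\ell(e))+1/\sigma_{k_i}(x)$. We choose the constant $C_1\geq1$ so that
\begin{equation}\label{eq:dead}
1/b_i\leq2/\sigma_{k_i}(x)\qquad\mbox{if $i$ is heavy and $k_i$ is dead at $x$.}
\end{equation}
Let $i^*$ be an index of least width on $e$, and put $k^*:=k_{i^*}$. If $i$ is heavy, then $i^*$ is heavy, and $k_i,k^*$ are not opposed.

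Let $J^x_k:=I_k$ if $k$ is alive at $x$. Otherwise let $J^x_k:=Z\cap P(K)$, where $K$ is the prefix at $x$ ending with $k$. Call $k$ {\em steady} on $e$ if it is alive at both ends, and either $\tau_u=\tau_v$ or $K_e$ does not freeze $k$. For each index $i$ on $e$ we define a relation ${\cal R}_i\subseteq Z\times Z$, depending on $\omega$.
\begin{itemize}
\item If $i$ is light, then ${\cal R}_i$ is the diagonal of $Z$ when $\tau_u=\tau_v$, and the diagonal of $Z\cap P(K_e)$ otherwise.
\item If $i$ is heavy and $k=k_i=(s,t)$, then ${\cal R}_i$ consists of the pairs $(p,p')$ such that
\begin{equation}\label{eq:free}
p=p',\quad\mbox{or}\quad p,p'\in I_k\ \mbox{ and }\ p'(s)-p(s)=\|p-p'\|,
\end{equation}
and, unless $k$ is steady, $p\in J^u_k$ and $p'\in J^v_k$.
\end{itemize}
Put ${\cal R}'_i:={\cal R}_i$ for light $i$, and ${\cal R}'_i:={\cal R}_i\cap{\cal R}_{i^*}$ for heavy $i$. The next two lemmas say that the coordinates at $u$ and $v$ match on these relations, and that near-optimal labelings rarely leave them.

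\begin{Lem}\label{lem:match}
Let $i$ be an index on $e=uv$, and let $k=k_i$.
\begin{itemize}
\item[{\rm (1)}] $F^v_k(p')-F^u_k(p)-\|p-p'\|$ is constant on ${\cal R}_i$.
\item[{\rm (2)}] The pullbacks to ${\cal R}'_i$ of $F^u_k-F^u_{k^*}$ along the first projection and of $F^v_k-F^v_{k^*}$ along the second are equal.
\end{itemize}
\end{Lem}
\begin{proof}
Let $i$ be light. For $\tau_u=\tau_v$ there is nothing to prove. Otherwise Lemma~\ref{lem:coord}(3) shows that, for every commodity $j$, the expressions $F^u_j$ and $F^v_j$ are simple on $Z\cap P(K_e)$ and have the same value there up to a constant. So their restrictions are equal.

Let $i$ be heavy. If $k$ is steady, then the values of $F^u_k$ and $F^v_k$ differ by a constant on $Z$. So (1) follows from (\ref{eq:free}) and Lemma~\ref{lem:coord}(1). If $k$ is not steady, use instead that $F^x_k(p)-p(s)$ is constant on $J^x_k$, whether $k$ is alive or dead.

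For (2), suppose first that $\tau_u=\tau_v$ and that both commodities are alive. If $(p,p')\in{\cal R}'_i$ and $p\neq p'$, then $p,p'\in I_k\cap I_{k^*}$, and $F_k-F_{k^*}$ has the same value at both points. By Lemma~\ref{lem:coord}(2), no set occurring in $F_k-F_{k^*}$ separates $p$ from $p'$.

In the other cases, (1) for $i$ and $i^*$ shows that the two pullbacks have the same value up to a constant. It remains to see that each is simple; consider the one at $u$. If $k$ or $k^*$ is dead at $u$, apply Lemma~\ref{lem:coord}(3) to its prefix. If both are alive at $u$, then $\tau_u\neq\tau_v$. For flat $\tau_u$, apply Lemma~\ref{lem:coord}(2). For branched $\tau_u$, Lemma~\ref{lem:coord}(3) shows that $K_e$ freezes all of $\tau_u$. Then neither commodity is steady, the first projection lies in $I_k\cap I_{k^*}$, and Lemma~\ref{lem:coord}(2) applies again.
\end{proof}

\begin{Lem}\label{lem:pay}
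Let $z$ be a $\Delta$-optimal solution with lengths $\ell^z$. Let $\rho$ satisfy {\rm (\ref{eq:round})} for $\ell^z$ and be independent of $\omega$. Then
\[
\sum_{uv\in E}\ \sum_{i\ {\rm on}\ uv}\frac{\ell^z(uv)-\EE\|\rho_u-\rho_v\|+\Pr[(\rho_u,\rho_v)\notin{\cal R}_i]}{b_i}=O(\Lambda_0N).
\]
\end{Lem}
\begin{proof}
We apply (c2), with $b\geq\xi$, to two solutions with lengths $\ell^z$. The first has $q^+_k(x)=\EE\rho_x(s)$ and $q^-_k(x)=\mu(s,t)-\EE\rho_x(t)$. Since $Z$ is finite, it gives
\begin{equation}\label{eq:paynode}
\sum_{x,k}\Pr[\rho_x\notin I_k]/\sigma_k(x)=O(\Lambda_0N).
\end{equation}
We will charge a term of (\ref{eq:paynode}) once for each edge at $x$. To allow this, we adopt the convention, throughout Sections~\ref{sec:dual} and~\ref{sec:algo}, that each inequality (\ref{eq:nodeslack}) is listed once for each edge at $x$. Then $N$ is still $O(m)$, and the sum in (\ref{eq:paynode}) has these multiplicities.

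For the second solution, let $\phi_k(p)$ be the average of $\med(\mu(s,t)-p(t),\vartheta,p(s))$ over $\vartheta$ in a large fixed interval. Use the potentials $x\mapsto\EE\phi_k(\rho_x)$. The function $\phi_k$ is $1$-Lipschitz and equals $p(s)$ on $I_k$. By (\ref{eq:stall}), $|\phi_k(p)-\phi_k(p')|<\|p-p'\|$ if $p\neq p'$ and one of the two points is outside $I_k$. Hence
\begin{equation}\label{eq:payedge}
\sum_{uv}\sum_i\frac{\ell^z(uv)-\EE\|\rho_u-\rho_v\|+\Pr[\mbox{$(\rho_u,\rho_v)$ violates (\ref{eq:free}) for $k_i$}]}{b_i}=O(\Lambda_0N).
\end{equation}

Let $i$ be light, so that $1/b_i=O(1/\ell(e))$. If $\rho_u\neq\rho_v$, then (\ref{eq:free}) fails for $k_i$ or for its reverse. All widths on $e$ are at most $2\ell(e)$, so (\ref{eq:payedge}) pays for this event. The only other way to leave ${\cal R}_i$ is that $\tau_u\neq\tau_v$ and $\rho_v\notin I_j$ for some $j\in K_e$. By (\ref{eq:swap}), its probability is $O(\ell(e))\sum_j\Pr[\rho_v\notin I_j]/\sigma_j(v)$, and (\ref{eq:paynode}) pays.

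Let $i$ be heavy and $k=k_i$. Violations of (\ref{eq:free}) are paid by (\ref{eq:payedge}). Suppose that $k$ is dead at an end $x$. If $\rho_x\notin J^x_k$, then $\rho_x\notin I_j$ for some $j$ with $\sigma_j(x)\leq2\sigma_k(x)$. By (\ref{eq:dead}), the sum (\ref{eq:paynode}) pays. If $k$ is alive at the other end, then the condition there follows from (\ref{eq:free}) and $J^x_k\subseteq I_k$.

Finally, suppose that $k$ is alive at both ends and not steady. Then $K_e$ freezes $k$, and $k\in K_e$ because $k$ is alive. By (\ref{eq:hoff}) and (\ref{eq:swap}), for either end $x$ this event has probability
\[
O\Bigl(\frac{\ell(e)}{r_k(x)+\sigma_k(x)+\ell(e)}\Bigr)=O\Bigl(\frac{b_i}{\sigma_k(x)}\Bigr).
\]
So (\ref{eq:paynode}) pays for $\rho_x\notin I_k$ in this case too.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:frame}.}
Introduce coordinates $a(x,\tau,X)$ for nodes $x$, types $\tau$, and sets $X\subseteq Z$. Introduce also coordinates $a^\pm(x,k)$ for commodities $k$, and $a(e)$ for edges $e$. Define a linear map $\Psi$ from these $O(m)$ coordinates to $(\ell,q)$ by
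\[
q^\pm_k(x):=\EE_\omega\sum_X\alpha^x_{k,X}\,a(x,\tau_x,X)+a^\pm(x,k),\qquad
\ell(e):=\nabla_{i^*}q+a(e),
\]
where $F^x_k=\sum_X\alpha^x_{k,X}X$. Build a graph $H$ on the coordinates and a root, whose value is zero, with the following edges.
\begin{itemize}
\item[(h1)] Join $a(e)$ to the root with weight $1/b_{i^*}$. For each node slack, join $a^+(x,k)$ to $a^-(x,k)$ with weight $1/\sigma_k(x)$.
\item[(h2)] For each index $i$ of $q^\pm_k$ on $uv$, join $a^\pm(u,k)$ to $a^\pm(v,k)$ with weight $1/b_i$.
\item[(h3)] For each index $i$ on $uv$ and each pair of orders at $u$ and $v$, consider the coordinates $a(u,\tau_u,X)$ and $a(v,\tau_v,X)$. Join two of them if their sets have the same preimage in ${\cal R}'_i$. Join one to the root if its preimage is empty or full. The weight is the probability of the pair of orders, divided by $b_i$.
\end{itemize}
The probabilities are volumes of polytopes of constant dimension, so $H$ is built in $mh^{O(1)}$ time.

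Under $\Psi(a)$, a node slack changes by $a^+(x,k)-a^-(x,k)$, and an edge slack changes by $a(e)+\nabla_{i^*}q-\nabla_iq$. Fix $\omega$, and group the coordinates $a(x,\tau_x,X)$ in the latter by their preimages in ${\cal R}'_i$. By Lemma~\ref{lem:match}(2), the coefficients sum to zero in each group whose preimage is neither empty nor full. So their contribution is bounded by the differences across (h3). Averaging over $\omega$ gives
\begin{equation}\label{eq:upper}
\sum_i|\Psi(a)_i|/b_i=O(\TV_H(a))\qquad\mbox{for every $a$.}
\end{equation}

Let $z$ and $\rho$ be as in Lemma~\ref{lem:pay}. Put $a^z(x,\tau,X):=\Pr[\rho_x\in X]$, and choose the other coordinates so that $\Psi(a^z)=z$. We claim that the difference of $a^z$ across each edge of $H$ is a number independent of $z$, up to errors of total weighted size $O(\Lambda_0N)$. Across (h1) the differences are slacks of $z$, and (c2) applies. Across (h3) the error is at most $\Pr_\rho[(\rho_u,\rho_v)\notin{\cal R}'_i]$. Across (h2) the difference is, up to sign,
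\[
\ell^z(uv)-z_i-\EE\bigl[F^v_{k_i}(\rho_v)-F^u_{k_i}(\rho_u)\bigr].
\]
By Lemma~\ref{lem:match}(1), this is a constant plus $\ell^z(uv)-\EE\|\rho_u-\rho_v\|-z_i$, up to $O(\Pr[(\rho_u,\rho_v)\notin{\cal R}_i])$. The claim follows from Lemma~\ref{lem:pay}, (c2), and $b_{i^*}\leq b_i$. Hence
\begin{equation}\label{eq:lower}
\TV_H(a^z-a^{z^0})=O(\Lambda_0N).
\end{equation}

All coordinates of $a^z$ are bounded by $2^{O(h)}$. We may therefore join every coordinate to the root, and round all weights up to powers of two that are at least $2^{-O(h)}$, without affecting (\ref{eq:upper}) or (\ref{eq:lower}). Apply Theorem~\ref{thm:cut} to $H$. Up to a constant factor, the vectors $\Psi({\bf 1}_X)/w(\partial X)$ have properties (1) and (2), since each slack depends on $O(1)$ coordinates.

Only $h^{O(1)}$ of these vectors fail to preserve (\ref{eq:bdry}). Treat the $O(1)$ equations (\ref{eq:bdry}) in turn. Take the vector with the largest violation of the current equation, and subtract from every violating vector the multiple of it that removes the violation. The multiples are at most one in absolute value. A combination that satisfies the equation is unchanged. So (1) and (2) survive after rescaling. \qed

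\section{Algorithm}\label{sec:algo}

We take $\Lambda\geq\Lambda_0$ large enough that Lemma~\ref{lem:width} gives $\tilde z\geq b/\Lambda$. Put $\varepsilon:=1/(C\Lambda)$ for a large constant $C$. Recall that each node slack is listed once for each incident edge.

\subsection{Dual descent}

\paragraph{Initialization.}
For each terminal $s$, apply Theorem~\ref{thm:cut} to the network with root $s$. Put
\[
\kappa_s(x):=\sum_{X\ni x}\frac{\deg(X)}{c(\partial X)},
\]
where $\deg(X)$ is the sum of the degrees in $X$. Then $\TV(\kappa_s)\leq mh^{O(1)}$, and $\kappa_s(x)\geq1/c(E)$ for $x\neq s$. Every $f$ with $f(s)=0$ satisfies
\[
\sum_{x\neq s}\deg(x)\,|f(x)|/\kappa_s(x)\leq\sum_X|y_X|\leq h^{O(1)}\TV(f).
\]
With $\eta_0:=2c(E)\max\mu$, take
\[
q^+_k:=\eta_0\kappa_s,\quad q^-_k:=\mu(s,t)-\eta_0\kappa_t,\quad
\ell(uv):=\frac{\eta_0}{c(uv)}+\eta_0\sum_{s'\in S}|\kappa_{s'}(u)-\kappa_{s'}(v)|.
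\]
Let $\xi$ be the slack vector of this solution and $\Delta$ its cost. The edge slacks are at least $\eta_0/c(e)$, and the node slacks are at least $\eta_0(\kappa_s+\kappa_t)/2$. A $\Delta$-optimal solution has cost at most $2\Delta\leq\eta_0mh^{O(1)}$. Apply the inequality above to its functions $q^+_k$ and $\mu(s,t)-q^-_k$. This gives (c2) for some $\Lambda_0=h^{O(1)}$, which we take to be at least $64$.

\paragraph{One iteration.}
Put $\eta:=\Delta/(8N)$. For unknown vectors $v$ and $\beta$, write
\[
x:=z^0+\sum_jv_jg^j,\qquad\alpha_i:=x_i/b_i,\qquad\theta_i:=\eta\beta_i/b_i.
\]
Consider the following linear system, in which $\nu$ runs over the powers of two in $[\varepsilon,1]$:
\begin{eqnarray}
&&\langle\theta,g^j\rangle/\eta=\cost(g^j)/\eta\qquad\mbox{for all $j$},\label{eq:s1}\\
&&\bigl(\cost(x)-\cost(z^0)+\langle\theta,z^0\rangle\bigr)/(N\eta)\leq1,\label{eq:s2}\\
&&\alpha_i,\beta_i\geq0,\quad\alpha_i+\nu^2\beta_i\geq2\nu,\quad\beta_i+\nu^2\alpha_i\geq2\nu\qquad\mbox{for all $i$}.\label{eq:s3}
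\end{eqnarray}

\begin{description}
\item[Algorithm 1:] Halving the gap.
\item[Input:] A $\Delta$-centered pair $(\ell,\xi)$.
\item[Output:] A $\Delta/2$-centered pair $(\ell',\xi')$.
\item[Step 1:] Compute $z^0$, the widths $b$, and the directions $g^j$ of Proposition~\ref{prop:frame}.
\item[Step 2:] Solve (\ref{eq:s1})--(\ref{eq:s3}) with error $\varepsilon$ by Theorem~\ref{thm:solver}. Put $\alpha'_i:=\alpha_i+2\varepsilon$, $\beta'_i:=\beta_i+2\varepsilon$, and $\theta'_i:=\eta\beta'_i/b_i$.
\item[Step 3:] Let $\ell'$ be $(\ell^x+2\varepsilon\Lambda\ell)/(1+2\varepsilon\Lambda)$, rounded up to $O(h)$ bits. Let $\xi'_i$ be $\alpha'_ib_i/2$, rounded down to a power of two.
\end{description}

\begin{Lem}\label{lem:halve}
With high probability, Algorithm 1 is correct and takes $m^{1+o(1)}h^{O(1)}$ time. Moreover, $\langle\theta',z^0\rangle\leq3\Delta/2$.
\end{Lem}
\begin{proof}
The program is strictly feasible and has bounded sublevel sets. So it has a central point: a solution $x$ and a multiplier $\theta$ with $x_i\theta_i=\eta$ for all $i$. This pair satisfies (\ref{eq:s1})--(\ref{eq:s3}), since $\alpha_i\beta_i=1$. Its duality gap is $\Delta/8$. Hence $\|v\|_1\leq\Lambda N$ can be achieved by Proposition~\ref{prop:frame}, and
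\[
\|\beta\|_1=\langle\theta,b\rangle/\eta\leq\Lambda\langle\theta,\tilde z\rangle/\eta\leq9\Lambda N.
\]
It follows that $\sum_j|\cost(g^j)|/\eta\leq9\Lambda^2N$. Together with (c2) for $z^0$, this bounds the absolute row sum of (\ref{eq:s2}) by $O(\Lambda^2)$. So Theorem~\ref{thm:solver} applies with $d=h^{O(1)}$, with (\ref{eq:s3}) as the first block and (\ref{eq:s1}), (\ref{eq:s2}) as the second.

From now on, $x,\alpha,\beta$ denote the computed values. We have $\alpha'_i,\beta'_i\geq\varepsilon$, and these numbers satisfy (\ref{eq:s3}). Therefore $\alpha'_i\beta'_i\geq1/2$. Indeed, if for instance $\alpha'_i\leq1$, take $\nu\in[\alpha'_i,2\alpha'_i)$ to get $\beta'_i\geq1/\nu$. Thus $\xi'_i\theta'_i\geq\eta/8$.

The point $(x+2\varepsilon\Lambda\tilde z)/(1+2\varepsilon\Lambda)$ has slacks at least $\xi'$, and its lengths are $\ell'$ before rounding. In particular it is feasible, so $\cost(x)\geq\opt-2\varepsilon\Lambda\Delta$.

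The vector $\theta'$ satisfies (\ref{eq:s1}) with error $3\varepsilon$, and (\ref{eq:s2}) with error $3\varepsilon\Lambda$. By Proposition~\ref{prop:frame}(2), every $\Delta$-optimal $z$ satisfies
\begin{equation}\label{eq:key}
\langle\theta',z\rangle\leq\langle\theta',z^0\rangle+\cost(z)-\cost(z^0)+3\varepsilon\Lambda N\eta\leq\cost(z)-\cost(x)+\Delta/4.
\end{equation}
Taking $z$ optimal gives $\cost(x)\leq\opt+\Delta/4$, and hence (c1) for $\Delta/2$. For $\Delta/2$-optimal $z$, we get $\sum_iz_i/\xi'_i\leq8\langle\theta',z\rangle/\eta\leq8\Delta/\eta=64N$, which is (c2). Taking $z=z^0$ gives the last claim.
\end{proof}

\subsection{Recovering a multiflow}

The vector $\theta'$ is not yet close to a multiplier in absolute terms. We refine it, keeping $\Delta$, $z^0$, $b$, and the $g^j$ fixed.

\begin{Lem}\label{lem:repair}
Let $\theta\geq0$ satisfy {\rm (\ref{eq:s1})} with error $\varepsilon_1\leq3\varepsilon$, and let $\langle\theta,z^0\rangle\leq2\Delta$. Then some multiplier $\theta^*$ satisfies $\langle|\theta^*-\theta|,z\rangle\leq2\varepsilon_1\Lambda\Delta$ for both $z=z^0$ and $z=\tilde z$.
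\end{Lem}
\begin{proof}
Put $\gamma:=\varepsilon_1\Lambda/4$ and $r(g):=\langle\theta,g\rangle-\cost(g)$. By Proposition~\ref{prop:frame}(2), $|r(z-z')|\leq\gamma\Delta$ for all $\Delta$-optimal $z,z'$. In particular $\langle\theta,\tilde z\rangle\leq3\Delta$.

Let $z^*$ be optimal. Scaling toward $z^*$ shows that $r(z-z^*)\leq\gamma(\Delta+\cost(z)-\opt)$ for every solution $z$. Hence $z^*$ minimizes $(1+\gamma)\cost(z)-\langle\theta,z\rangle$ up to an error of $\gamma\Delta$. By LP duality, this function equals its minimum plus $\langle\zeta,z\rangle$ for some $\zeta\geq0$. Then $\theta^*:=(\theta+\zeta)/(1+\gamma)$ is a multiplier. We have $\langle\zeta,z^*\rangle\leq\gamma\Delta$, and so $\langle\zeta,z\rangle\leq3\gamma\Delta$ for $\Delta$-optimal $z$. Finally, $|\theta^*-\theta|\leq\zeta+\gamma\theta$.
\end{proof}

In the variables $\beta$, the correction $\theta^*-\theta$ has $\ell_1$-norm at most $16\varepsilon_1\Lambda^2N$. Apply Theorem~\ref{thm:solver}, with error $\varepsilon_1/4$, to find a correction. The constraints are (\ref{eq:s1}), $\beta\geq0$, and that $\langle\theta,z^0\rangle/(N\eta)$ increase by at most $16\varepsilon_1\Lambda$. Then add $\varepsilon_1/4$ to each $\beta_i$.

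This halves the error in $m^{1+o(1)}h^{O(1)}$ time, and increases $\langle\theta,z^0\rangle$ by $O(\varepsilon_1\Lambda\Delta)$. Starting from $\theta'$, the increases sum to less than $\Delta/2$, so the step can be repeated. After $O(h)$ repetitions, $\theta$ is within any prescribed distance $2^{-O(h)}$ of a multiplier of value at least $\opt-3\Delta$.

\paragraph{Proof of the main result (Theorem~\ref{thm:main}).}
Run Algorithm 1 until $\Delta\leq\delta/8$, which takes $O(h)$ iterations. Run it once more and refine $\theta'$ as above. The resulting flows violate conservation and capacity constraints by at most $\delta/(mU)^C$, for any constant $C$ we choose. Restore conservation along a spanning tree, and scale the flows down to fit the capacities. This gives a multiflow of value at least $\opt-\delta$.

For the exact answers, note that the distances in $Z$ are bounded multiples of a fixed $1/Q$. Replace $c(e)$ by $Mc(e)+c_1(e)$. Here the $c_1(e)$ are independent and uniform in $\{1,\ldots,m^{C}\}$, and $M=m^{O(1)}$ is so large that the new optimal labelings are also optimal for $c$. By the isolation lemma for bounded integer vectors~\cite{KS01}, with high probability they all have the same length vector $\ell^*$.

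Compute $\Delta$-optimal lengths $\ell$ for the new capacities, and take $\rho$ as in (\ref{eq:round}). The lengths of $\rho$ differ from $\ell^*$ with probability at most $Q\Delta$, and $\ell(uv)-\EE\|\rho_u-\rho_v\|\leq\Delta$. Hence $\ell$ is within $O(\Delta)$ of $\ell^*$. For a small constant $\Delta$, rounding $\ell$ to the nearest multiples of $1/Q$ gives $\ell^*$, and with it $\opt$. \qed

\section{Reductions}\label{sec:red}

\subsection{Double covering network}

The following variant of the double covering idea used in~\cite{H15} trades node-capacities for one more commodity. Take a node-capacitated network without isolated nonterminals, with capacities $c(v)\in\{1,\ldots,U\}$. Split each nonterminal $v$ into $v^-$ and $v^+$, and put $s^-=s^+=s$ for each terminal $s$. Use edges $v^-v^+$ for the nonterminals $v$, and edges $u^-v^+$ and $v^-u^+$ for each old edge $uv$, all of capacity $U$. Add terminals $o,o'$ and, for each nonterminal $v$, edges $ov^-$ and $v^+o'$ of capacity $(\deg v+1)U-c(v)$. Let $D_0$ be the total capacity at $o$.

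\begin{Lem}\label{lem:double}
Every node-capacitated multiflow lifts to the new network together with an $(o,o')$-flow of value $D_0$. Conversely, suppose that a multiflow in the new network sends $D_0-A$ between $o$ and $o'$. After discarding at most $2A$ units of flow, its paths between old terminals project to a node-capacitated multiflow.
\end{Lem}
\begin{proof}
Let $f(uv)$ and $f(v)$ be the loads of a node-capacitated multiflow. Send half of each path along each of its two alternating lifts. Route $U-f(uv)/2$ units of the new commodity from $u^-$ to $v^+$ and from $v^-$ to $u^+$. Route $U-c(v)+f(v)$ units from $v^-$ to $v^+$. This saturates the edges at $o$ and $o'$.

Conversely, the other paths through $o$ or $o'$ carry at most $A$ in total. Discard them. Suppose that the $(o,o')$-flow falls short by $A_v$ on $ov^-$. Then it leaves at most $c(v)+A_v$ of the capacity of the other edges at $v^-$. So the other paths through $v^-$ carry at most $(c(v)+A_v)/2$. The same holds at $v^+$. Discarding at most $A$ more leaves at most $c(v)/2$ at each copy.
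\end{proof}

\paragraph{Proof of the algorithmic part of Theorem~\ref{thm:node}.}
Extend $\mu$ by $\mu'(o,o'):=W:=2\max\mu+1$, with weight zero between old and new terminals. The edges of an induced matching have positive weight, since their ends have no loops. So Lemma~\ref{lem:dim} gives $\dim T_{\mu'}\leq2$.

By Lemma~\ref{lem:double}, the new optimum is $\opt+WD_0$, and a multiflow within $\delta'$ of it has $A\leq\delta'$. Apply Theorem~\ref{thm:main} with $\delta'=\delta/(mU)^{O(1)}$, and project the edge-flows. They violate conservation and node-capacities by $O(\delta')$. Repair them along a spanning forest and scale down. \qed

\subsection{Hardness}

\paragraph{Proof of Theorem~\ref{thm:hard} and of the rest of Theorem~\ref{thm:node}.}
Take a directed instance with capacities $c$ and demands $d_i$ from $a_i$ to $b_i$ $(i=1,2)$. The version that prescribes only the total flow $R$ is a special case: give both commodities demand $R$ between new sources and sinks, and let them share a bypass arc of capacity $R$.

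We first build a node-capacitated demand problem, adapting a gadget of Itai~\cite{Itai78}. Keep the old nodes, with large capacities. For each arc $e=uv$, add nodes $e,x_{e,i},y_{e,i}$ of capacity $c(e)$, and the edges
\[
\{u,e\},\quad\{e,x_{e,i}\},\quad\{x_{e,i},y_{e,i}\},\quad\{y_{e,i},v\}\qquad(i=1,2).
\]
Add nodes $y_{0,i}$ and $x_{0,i}$ of capacity $d_i$, adjacent to $a_i$ and $b_i$ respectively. Join a terminal $s_i$ to all $y_{\cdot,i}$, and a terminal $t_i$ to all $x_{\cdot,i}$. The demand between $s_i$ and $t_i$ is $D_i:=d_i+\sum_ec(e)$.

Directed flows $f_1,f_2$ give a routing of these demands. Send $f_i(e)$ along $u,e,x_{e,i},t_i$ and along $s_i,y_{e,i},v$, send $c(e)-f_i(e)$ along $s_i,y_{e,i},x_{e,i},t_i$, and send $d_i$ through $y_{0,i}$ and $x_{0,i}$.

Conversely, suppose that the demands are met within $O(\delta)$. The capacities of the $x$- and $y$-nodes are then used, up to $O(\delta)$ in total, by paths that visit them next to their ends. Discard the $O(\delta)$ units of flow on paths that visit such a node elsewhere. Let $f_i(e)$ be the remaining flow from $e$ to $x_{e,i}$. It belongs to commodity $i$, and $f_1(e)+f_2(e)\leq c(e)$. Since $x_{e,i}$ and $y_{e,i}$ are nearly saturated, the flow from $y_{e,i}$ to $v$ is $f_i(e)\pm O(\delta)$. So $f_1,f_2$ satisfy the directed constraints within $O(m\delta)$. Up to $O(\delta)$, they can be read directly from the given edge-flows.

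By Lemma~\ref{lem:double}, we also obtain an equivalent edge-capacitated problem with three demands $D_0,D_1,D_2$.

It remains to turn $d$ demands into a $\mu$-problem when $\dim T_\mu\geq d$. Take $p\in P$ and an induced matching $\{s'_it'_i\}$ of size $d$ from Lemma~\ref{lem:dim}. Attach $s'_i$ and $t'_i$ to the ends of demand $i$ through an edge, or a node, of capacity $D_i$. The old terminals become nonterminals, of large capacity in the node case. Leave the other terminals of $\mu$ isolated. Put
\[
M:=\sum_i\bigl(p(s'_i)+p(t'_i)\bigr)D_i.
\]
A unit of flow between $s$ and $t$ has value at most $p(s)+p(t)$, with a positive constant deficit unless $st$ is in the matching. Also $p>0$ on the matching. Hence $\opt\leq M$, with equality if the demands are routable. A multiflow of value at least $M-\delta$ meets them within $O(\delta)$. \qed

\subsection{Five terminals}

\paragraph{Proof of Theorem~\ref{thm:five}.}
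By Lemma~\ref{lem:dim}, Theorem~\ref{thm:main} applies to every weight on five terminals. Karzanov~\cite{Kar87} proved that demands $d$ on five terminals are routable if and only if $\sum_{uv\in E}c(uv)\mu(u,v)\geq\sum_{st}d(st)\mu(s,t)$ for every metric $\mu$ on $V$ induced by a map into the graph $K_{2,3}$. Let ${\cal M}$ be the fixed finite set of restrictions of these metrics to $S$. The polytope of routable demands is then
\[
\{d\geq0\mid\langle\mu,d\rangle\leq\opt(\mu)\ \ (\mu\in{\cal M})\}.
\]
It is computed by $O(1)$ calls of Theorem~\ref{thm:main}.

For each vertex $d$ of this polytope, choose a basis of tight inequalities, and let $w$ be the sum of their outward normals. Then $w$ belongs to a fixed finite set. Solve the problem whose weight is the positive part of $w$, within $\delta'$, and drop the commodities on which $w$ is negative. The demand vector obtained has slack at most $\delta'$ in each basis inequality, so it is within $O(\delta')$ of $d$. For $\delta'$ a small constant times $\delta$, a convex combination of these $O(1)$ multiflows meets any routable demands within $\delta$. \qed

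\end{document}
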